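# Which Information Measures Can Be Estimated? Completeness of the KSG Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Oh and Viswanath extended the Kraskov–Stögbauer–Grassberger (KSG) estimator from mutual information to every balanced linear combination of joint entropies. We ask for which combinations it is consistent when the only assumption on the density is that the target is finite, and whether another estimator can succeed where it fails. We prove that a linear combination of entropies has such an estimator if and only if it is balanced and obeys the data processing inequality up to a constant factor. Whenever any estimator works, the KSG estimator converges almost surely, for every fixed number of neighbors. This completeness persists if finitely many further information measures are assumed finite. We solve the criterion explicitly for three variables, for symmetric measures and for divergences from Bayesian networks. In general it is undecidable, even for sums of conditional mutual informations.

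## 1 Introduction

Many measures of dependence among several random variables are linear combinations of joint entropies. Examples are total correlation, dual total correlation, conditional mutual information, interaction information, O-information, and the divergence from a graphical model. In applications they are computed from samples of an unknown density.

A standard tool is the estimator of Kraskov, Stögbauer and Grassberger [9], which compares neighbor counts in several marginal spaces at one common radius. Gao, Oh and Viswanath [6] analyzed it for mutual information under regularity conditions. In their Section 5 they noticed that the radius cancels for every *balanced* combination of entropies, and they proposed balance as the property that lets their guarantees extend.

We ask what remains of this principle without regularity conditions. For which balanced combinations is the estimator consistent whenever its target is finite? When it is not, would a different estimator do better?

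**Main results.**

- We characterize the linear combinations of entropies that can be estimated consistently wherever they are finite. The KSG estimator is consistent for all of them.
- We determine exactly which additional finiteness assumptions make any other combination estimable. Again the KSG estimator succeeds whenever any estimator does.
- We give explicit answers for three families of measures, and show that no algorithm gives the answer in general.

### 1.1 Linear Information Measures and the KSG Estimator

Let $X=(X_1,\dots,X_L)$, with $X_\ell\in\mathbb R^{d_\ell}$, have a density $f$. For $S\subseteq[L]=\{1,\dots,L\}$, let $f_S$ be the density of $X_S$ and $d_S$ its dimension, and put $d=d_{[L]}$. All set functions are real and vanish at $\emptyset$. We write $\langle a,h\rangle=\sum_S a_Sh(S)$.

A set function $a$ defines an information density and an information measure,
$$\iota_a=-\sum_S a_S\log f_S(X_S),\qquad M_a(f)=\mathbb E\,\iota_a ,$$
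on the class $\mathcal F(a)$ of densities with $\mathbb E|\iota_a|<\infty$. If all the entropies are finite, then $M_a(f)=\sum_S a_SH(X_S)$. The function $a$ is *balanced* if $\sum_{S\ni\ell}a_S=0$ for every $\ell$.

Let $X^{(1)},\dots,X^{(N)}$ be i.i.d. with density $f$. We call $M_a$ *estimable on* a class of densities if some sequence of measurable functions of the sample converges in probability to $M_a(f)$ for every $f$ in the class. If no class is named, it is $\mathcal F(a)$.

Fix $k\ge1$, take $N\ge k+2$, and let $\|\cdot\|$ be the maximum norm. Let $\rho_i$ be the distance from $X^{(i)}$ to its $k$th nearest neighbor in $\mathbb R^d$, and put
$$n_{S,i}=\#\{j\ne i:\|X^{(j)}_S-X^{(i)}_S\|<\rho_i\}.$$
With $\psi$ the digamma function, the KSG estimator is
$$\widehat M_a=\frac1N\sum_{i=1}^N\sum_S a_S\bigl(\log N-\psi(n_{S,i}+1)\bigr).$$
This is the recipe of [6, Section 5], with the strict counting convention of [9].

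A *discrete tuple* is a random vector $U=(U_1,\dots,U_L)$ with finitely many values. We write $h_U(S)=H(U_S)$ and $M_a(U)=\langle a,h_U\rangle$. A *local image* of $U$ is a tuple $(g_1(U_1),\dots,g_L(U_L))$.

**Main result.**

**Theorem 1.** *For every set function $a$, the following are equivalent.*

1. *$M_a$ is estimable.*
2. *$a$ is balanced, and $\widehat M_a\to M_a(f)$ almost surely and in mean square, for every $k\ge1$ and every $f\in\mathcal F(a)$.*
3. *$a$ is balanced, and there is a constant $C$ such that $|M_a(V)|\le C\,|M_a(U)|$ for every discrete tuple $U$ and every local image $V$ of $U$.*

In particular, the answer does not depend on the dimensions $d_\ell$. The proof has three parts.

- The KSG estimator evaluates $\iota_a$ at a random resolution. For an ordinary mutual information, a maximal inequality controls all resolutions at once.
- If data processing fails by unbounded factors, a rare component of the density can have a large value at coarse resolution and a small value at fine resolution. The fine structure can be hidden from any given number of samples, which defeats every estimator.
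- The central step is that no measure falls between these two cases. Data processing up to a constant forces $M_a$ to be a linear combination of mutual informations, each of which is bounded by a multiple of $|M_a|$.

### 1.2 Outline of this paper

Section 2 gives a sufficient condition for consistency at a single density. Section 3 states the general classification, which contains Theorem 1. Section 4 treats specific measures and undecidability, and Section 5 discusses earlier work. The proofs are in Sections 6 to 9.

## 2 KSG Estimator: Consistency from Finite Cuts

Balance is the first of a family of linear conditions. For nonempty $T\subseteq[L]$ put
$$\bar a_T=\sum_{S\supseteq T}a_S,$$
and call $T$ *active* if $\bar a_T\neq0$. Thus $a$ is balanced exactly when no singleton is active. A *cut* of $T$ is a partition $(A,B)$ of $T$ into two nonempty sets.

**Theorem 2.** *Let $f$ be any density. Suppose that every active set has a cut $(A,B)$ with $I(X_A;X_B)<\infty$. Then $f\in\mathcal F(a)$, and for every fixed $k\geq 1$, $\widehat M_a\to M_a(f)$ almost surely and in mean square.*

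A singleton has no cut, so the hypothesis includes balance. Only one cut of each active set has to be finite. The other mutual informations may be infinite, although the corresponding variables take part in choosing the radii $\rho_i$.

## 3 Classification of Estimable Measures

We now allow prior knowledge that some other measures are finite. Let $\mathcal K$ be a finite family of set functions, balanced or not, and put
$$\mathcal F(\mathcal K)=\bigcap_{b\in\mathcal K}\mathcal F(b),\qquad \|h\|_{\mathcal K}=\sum_{b\in\mathcal K}|\langle b,h\rangle| .$$
We identify $m\in\mathbb R^L$ with the set function $m(S)=\sum_{\ell\in S}m_\ell$. Rescaling the variables adds such a function to their differential entropies. Let
$$\Gamma=\{h_U+m:\ U\text{ a discrete tuple},\ m\in\mathbb R^L\}.$$
Placing independent tuples side by side shows that $\Gamma$ is closed under addition. For disjoint $A,B$ write $I_h(A;B)=h(A)+h(B)-h(A\cup B)$. This is nonnegative on $\Gamma$.

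**Theorem 3.** *For $a\in\mathcal K$, the following are equivalent.*

- *(i) $M_a$ is estimable on $\mathcal F(\mathcal K)$.*
- *(ii) $a$ is balanced, and $\widehat M_a\to M_a(f)$ almost surely and in mean square, for every $k\ge1$ and every $f\in\mathcal F(\mathcal K)$.*
- *(iii) $a$ is balanced, and there is $C$ such that $|M_a(V)|\le C\|h_U+m\|_{\mathcal K}$ for every discrete tuple $U$, local image $V$ of $U$, and $m\in\mathbb R^L$.*
- *(iv) For every active set $T$ there are a cut $(A,B)$ of $T$ and a constant $C$ such that $I_h(A;B)\le C\|h\|_{\mathcal K}$ for all $h\in\Gamma$.*

Theorem 1 is the case $\mathcal K=\{a\}$, since $\langle a,m\rangle=0$ for balanced $a$. The next statement gives a precise sense in which balance is the right condition.

**Corollary 1.** *On the densities with $\mathbb E|\log f_S(X_S)|<\infty$ for all $S$, the measure $M_a$ is estimable if and only if $a$ is balanced. In contrast, adding this assumption to $\mathcal F(a)$ only for $S=[L]$, or only for the singletons, makes no new measure estimable.*

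*Proof.* For the first claim, let $\mathcal K$ consist of $a$ and all the functionals $h\mapsto h(S)$. Then $I_h(A;B)\le\|h\|_{\mathcal K}$, so (iv) says only that no singleton is active. For the second claim, choose $m$ in (iii) so that $h_U+m$ vanishes on the sets in question. This gives condition 3 of Theorem 1. ∎

Write $\mathrm{TC}=\sum_\ell H(X_\ell)-H(X)$ for the total correlation. It dominates $I(X_A;X_B)$ for all disjoint $A,B$.

**Corollary 2.** *If $M_a$ is estimable, then $M_a(U)\ge0$ for all discrete tuples or $M_a(U)\le0$ for all of them. Conversely, if $a$ is balanced and $M_a(U)\ge0$ for all $U$, then $M_a+\varepsilon\,\mathrm{TC}$ is estimable for every $\varepsilon>0$.*

*Proof.* Suppose that $M_a(U)>0>M_a(U')$. For each integer $p\geq1$ choose an integer $q\ge0$ with $|pM_a(U)+qM_a(U')|\le|M_a(U')|$. Take $p$ copies of $U$ and $q$ copies of $U'$, all independent. Discarding the copies of $U'$ is a local map, so $pM_a(U)\le C|M_a(U')|$ for every $p$, which is impossible. The converse follows from (iv). ∎

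So, up to sign, the closure of the set of estimable measures is the cone of valid balanced information inequalities, including those not of Shannon type.

The constant in Theorem 1 cannot be replaced by $1$. For $0<\varepsilon<1$, the measure $I(X_1;X_2\mid X_3)+\varepsilon\,\mathrm{TC}$ is estimable. On three copies of one fair bit it equals $2\varepsilon\log2$, and erasing the third copy raises it to $(1+\varepsilon)\log 2$.

## 4 Multivariate Information Measures

### 4.1 Three Explicit Families

For $L=3$, put $I_3=I(X_1;X_2)-I(X_1;X_2\mid X_3)$. Every balanced measure has unique expressions
$$M=\sum_{i<j}p_{ij}\,I(X_i;X_j\mid X_l)+c\,I_3=\sum_{i<j}p_{ij}\,I(X_i;X_j)-c'I_3, \tag{1}$$
where $l$ is the third index and $c+c'=p_{12}+p_{13}+p_{23}$.

For general $L$, let $D_j$ be the average of $I(X_i;X_l\mid X_S)$ over all $S$ of size $j-1$ and distinct $i,l\notin S$. The measures $D_1,\dots,D_{L-1}$ form a basis of the balanced measures that are symmetric in the variables.

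For a directed acyclic graph $G$ on $[L]$, the divergence from the Bayesian network on $G$ is
$$M_G=\sum_\ell H(X_\ell\mid X_{\mathrm{pa}(\ell)})-H(X).$$

**Theorem 4.**

*(a) The measure (1) is estimable if and only if, after a possible change of overall sign, all $p_{ij}\ge0$ and one of the following holds: $c'=0$; or $c$, $c'$ and at least two of the $p_{ij}$ are positive.*

*(b) The measure $\sum_j\lambda_jD_j$ is estimable if and only if, for some $0\le s\le L-1$, the coefficients $\lambda_1,\dots,\lambda_s$ are nonzero and of one sign, and the rest vanish.*

*(c) The measure $M_G$ is estimable if and only if $G$ has no induced chain $i\to j\to l$ and no induced fork $i\leftarrow j\to l$.*

For $L\ge3$, part (b) gives the following answers.

| Measure | $\lambda_j$ | Estimable |
|---|---|---|
| Total correlation | $L-j$ | yes |
| Dual total correlation | $j$ | yes |
| Neural complexity [21] | $j(L-j)/2$ | yes |
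| O-information [16] | $L-2j$ | no |
| Interaction information | $\pm(-1)^{j}\binom{L-2}{j-1}$ | no |

The example in [6, Section 5],
$$H(X_1X_3)+H(X_1X_4)-H(X_1)+H(X_2)-H(X_1X_2X_3X_4),$$
is $M_G$ for the fork $3\leftarrow1\to4$ with an isolated vertex $2$. By part (c), no estimator of it is consistent on its whole domain. Its active sets are the sets of size at least two other than $\{1,3\}$ and $\{1,4\}$. By Theorem 2, the KSG estimator is consistent as soon as $I(X_2;X_1X_3X_4)$ and $I(X_4;X_1X_3)$ are finite, even if $I(X_1;X_3)=\infty$.

### 4.2 The General Case

No effective description like Theorem 4 covers all measures.

**Theorem 5.** *No algorithm decides, given $L$ and a finite sum of terms $I(X_i;X_j\mid X_S)$, whether the sum is estimable. Equivalently, none decides whether its KSG estimator is consistent for every density at which the sum is finite.*

The proof is a reduction from Yashfe's theorem on almost entropic matroids [23]. Nothing else in this paper depends on that theorem.

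## 5 Related Work

The closest work is [6], from which we take the family of estimators. Its guarantees, and those of Zhao and Lai [25], concern mutual information for smooth densities. Gorle and Weissman [7] study the bias along a Gaussian channel whose noise shrinks with $N$.

Consistency under minimal assumptions has mostly been studied one measure at a time. For divergence and mutual information, data-dependent partitions give such estimators [19, 22], and [5] treats a KSG variant with $k\to\infty$. Devroye and Györfi [4] characterize the $L^1$ consistency of the Kozachenko–Leonenko estimator. They ask whether any estimator is consistent whenever the entropy is finite. That is the unbalanced case $L=1$ of Theorem 1, where the answer is no. Our contribution is the criterion that covers all linear measures together, and the fact that one estimator attains it.

Rahimzamani, Asnani, Viswanath and Kannan [15, Theorems 1 and 2] state that a nearest neighbor estimator of $M_G$ is consistent for every $G$. For densities, their only distributional assumption is integrability of the information density. By Theorem 4(c), that statement needs a further hypothesis whenever $G$ has an induced chain or fork.

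Chan [3] showed that balance connects discrete and continuous information inequalities. Alhejji and Smith [1] classified the linear entropy formulas that obey data processing exactly. These form a polyhedral cone and are governed by the Shannon inequalities. Corollary 2 and Theorem 5 show how much changes when a constant factor is allowed.

Several of our tools are borrowed.

- Maximal functions are used for nearest neighbor entropy estimates in [4].
- Lemma 3 is Stone's cone argument [20], applied as in [5, 7].
- The entropy formula for random binning in Lemma 5 is the polymatroid convolution studied by Matúš [11]. We choose its rates from the Shapley value [18].
- Hiding a variable in low-order digits is the device of Shah and Peters [17]. Diagonal constructions against estimators of functionals appear in [2].
- Matroids are encoded by conditional independences in [10]. The rigidity of connected matroids used in Lemma 7 is due to Nguyen [14].

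Our proof uses the fact that balls in the maximum norm are product sets. It does not cover the Euclidean BI-KSG variant of [6], and it gives no rate for the bias.

## 6 Proof of Theorem 2 on the consistency of the KSG estimator

Write $X=X^{(1)}$, $\rho=\rho_1$, $n_S=n_{S,1}$, and
$$\mu_S(x,r)=\int_{\|y-x_S\|<r}f_S(y)\,dy .$$
Almost surely $X$ lies in the support of its law, so $\rho\to0$. By Lebesgue's differentiation theorem, almost surely
$$\frac{\mu_S(X,r)}{(2r)^{d_S}}\longrightarrow f_S(X_S)\in(0,\infty)\qquad(r\downarrow0). \tag{2}$$

**Lemma 1.** *For nonempty $S$, the variable $e_S=\psi(n_S+1)-\log(N\mu_S(X,\rho))$ is integrable, and $\mathbb Ee_S\to0$.*

**Lemma 2.** *If $A,B$ are disjoint and nonempty and $I(X_A;X_B)<\infty$, then*
$$\mathbb E\sup_{r>0}\left|\log\frac{\mu_{A\cup B}(X,r)}{\mu_A(X,r)\,\mu_B(X,r)}\right|<\infty .$$

**Lemma 3.** *Replacing one sample point changes $\widehat M_a$ by at most*
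$$c_N=2\Bigl(\sum_S|a_S|\Bigr)\bigl(1+(k+1)2^d\bigr)\frac{1+\log N}{N}.$$

We first decompose $a$. For a set function $h$, put $\tilde h(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}h(S)$. Möbius inversion gives $h(S)=\sum_{T\subseteq S}\tilde h(T)$, and hence
$$\langle a,h\rangle=\sum_{T\text{ active}}\bar a_T\,\tilde h(T).$$
For any cut $(A,B)$ of $T$,
$$\tilde h(T)=-\sum_{A'\subseteq A,\ B'\subseteq B}(-1)^{|T|-|A'|-|B'|}\,I_h(A';B').$$
Indeed, the terms $h(A')$ cancel in the sum over $B'$, and the terms $h(B')$ cancel in the sum over $A'$.

Use the cuts supplied by the hypothesis. Since $I(X_{A'};X_{B'})\le I(X_A;X_B)$, these identities express $a$ as a linear combination of the set functions of finite mutual informations. Each of those has an integrable information density, so $f\in\mathcal F(a)$.

Both $\iota_a$ and $\widehat M_a$ are linear in $a$, because the radii do not depend on $a$. To prove $\mathbb E\widehat M_a\to M_a(f)$, we may therefore assume $M_a=I(X_A;X_B)<\infty$. By exchangeability and Lemma 1,
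$$\mathbb E\widehat M_a=\mathbb E\log\frac{\mu_{A\cup B}(X,\rho)}{\mu_A(X,\rho)\,\mu_B(X,\rho)}+o(1).$$
By (2), Lemma 2 and dominated convergence, the right side tends to $I(X_A;X_B)$.

Finally, Lemma 3 and McDiarmid's inequality [13] give
$$\mathbb P\bigl(|\widehat M_a-\mathbb E\widehat M_a|>t\bigr)\le2\exp\bigl(-2t^2/(Nc_N^2)\bigr).$$
Since $Nc_N^2=O(\log^2N/N)$, the variance tends to zero, and the Borel–Cantelli lemma gives almost sure convergence. ∎

### 6.1 Proof of Lemma 1

The distribution function $r\mapsto\mu_S(x,r)$ is continuous. Given $X$, the variables $\mu_S(X,\|X_S^{(j)}-X_S\|)$, $2\le j\le N$, are therefore independent and uniform on $[0,1]$. Let $W^S_1\le\dots\le W^S_{N-1}$ be their order statistics, set $W_N^S=1$, and put
$$\Delta^S_s=\max_{s\le j\le N}|\log(NW^S_j/j)| .$$

The vector $(W_j^S)$ has the law of $(G_j/G_N)$, where $G_j$ are the partial sums of independent standard exponential variables. Hence $\Delta_s^S$ is stochastically bounded by $2\Delta^*_s$, where $\Delta^*_s=\sup_{j\ge s}|\log(G_j/j)|$. Chernoff's bound gives $\mathbb P(|\log(G_j/j)|>t)\le2e^{-j(t-1)}$, so $\Delta_1^*$ has all moments. By the strong law and dominated convergence, $\mathbb E\Delta_s^*\to0$ as $s\to\infty$.

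We have $\mu_{[L]}(X,\rho)=W^{[L]}_k$, which has the $\mathrm{Beta}(k,N-k)$ law, and $n_{[L]}=k-1$ almost surely. Thus $\mathbb Ee_{[L]}=\psi(N)-\log N\to0$.

Now let $S\ne[L]$. If $n_S=n\ge s\ge1$, then
$$W_n^S\le\mu_S(X,\rho)\le W^S_{n+1},\qquad \log n\le\psi(n+1)\le\log(n+1),$$
so $|e_S|\le\Delta_s^S+1/s$. If $n_S=0$, then $W_k^{[L]}\le\mu_S(X,\rho)\le W_1^S$. In every case $|e_S|\le1+\Delta_1^S+\Delta_1^{[L]}$, so $\mathbb Ee_S^2$ is bounded in $N$.

Since $d_S<d$, (2) gives $\mu_S(X,\rho)/\mu_{[L]}(X,\rho)\to\infty$. Also $\log(NW_k^{[L]})$ is tight. Hence $N\mu_S(X,\rho)\to\infty$ in probability. The event $n_S<s$ implies $N\mu_S(X,\rho)\le NW_s^S$, and $NW_s^S$ has mean $s$. So $\mathbb P(n_S<s)\to0$ for each fixed $s$.

By the Cauchy–Schwarz inequality,
$$\mathbb E|e_S|\le2\,\mathbb E\Delta_s^*+\frac1s+\sqrt{\mathbb Ee_S^2\;\mathbb P(n_S<s)} .$$
Let $N\to\infty$ and then $s\to\infty$. ∎

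### 6.2 Proof of Lemma 2

Let $C(z,r)$ be the cube with center $z$ and radius $r$. We use the weak-type inequality that follows from the Besicovitch covering theorem for cubes [8, Chapter I]. For probability measures $\alpha,\beta$ with densities on a Euclidean space,
$$\beta\Bigl\{z:\sup_{r>0}\frac{\alpha(C(z,r))}{\beta(C(z,r))}>u\Bigr\}\le\frac\kappa u, \tag{3}$$
where $\kappa$ depends only on the dimension.

Let $P$ be the law of $X_{A\cup B}$, let $Q$ be the product of the laws of $X_A$ and $X_B$, and put $g=dP/dQ$. Since cubes are product sets, the ratio in the lemma is $g_r(z)=P(C(z,r))/Q(C(z,r))$ at $z=X_{A\cup B}$. Applying (3) in both directions gives
$$P\bigl(\inf_rg_r<e^{-t}\bigr)\le\kappa e^{-t}$$
and
$$P\bigl(\sup_rg_r>e^t\bigr)\le P(g>e^{t/2})+e^{t/2}\,Q\bigl(\sup_rg_r>e^t\bigr)\le P(\log g>t/2)+\kappa e^{-t/2}.$$
Both bounds are integrable over $t>0$, because $\log g\in L^1(P)$. ∎

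### 6.3 Proof of Lemma 3

Fix $S$ and consider $F=\sum_i(\psi(n_{S,i}+1)-\psi(1))$. For at most $N$ points, each summand lies in $[0,1+\log N]$. Start from $N-1$ points $x^{(i)}$, with their radii and counts, and add a point $y$.

Divide the indices with $\|x^{(i)}_S-y_S\|<\rho_i$ among the $2^{d_S}$ closed orthants at $y_S$. Order each group by distance from $y_S$. Two points $u,v$ in one orthant satisfy
$$\|u-v\|\le\max(\|u-y_S\|,\|v-y_S\|).$$
So the $j$th index of a group has $n_{S,i}+1\ge j$.

Apply this first to the set $[L]$, for which all counts are at most $k-1$. It shows that at most $k2^d$ radii change. A summand whose radius is unchanged increases by $1/(n_{S,i}+1)$ if its index lies in one of the groups for $S$, and is otherwise unchanged. These increases total at most $2^d(1+\log N)$. There is also one new summand.

Thus $F$ changes by at most $(1+(k+1)2^d)(1+\log N)$. A replacement is one deletion followed by one addition. ∎

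## 7 Proof of Theorem 3 on the classification

We use three lemmas. The first transfers a discrete inequality to densities whose entropies need not exist.

**Lemma 4.** *If $I_h(A;B)\le C\|h\|_{\mathcal K}$ on $\Gamma$, then $I(X_A;X_B)<\infty$ for every $f\in\mathcal F(\mathcal K)$.*

The second distills information across all cuts of $T$ into a dependence that no proper subset of $T$ can see. Let $U^n$ denote $n$ independent copies of $U$, regarded as one tuple.

**Lemma 5.** *Let $U$ be a discrete tuple and $|T|\ge2$. Let $\gamma$ be the minimum of $I(U_A;U_B)$ over the cuts of $T$, and put $\delta=2^{-|T|}\gamma$. There are $r\in\mathbb R^L$ and local images $V^{(n)}$ of $U^n$ such that, for every $S\subseteq[L]$,*
$$\frac1nH(V^{(n)}_S)\longrightarrow r(S)-\delta\,\mathbf 1\{S\supseteq T\}.$$

The third supplies the components of a counterexample. A *step density* is a density that is a finite linear combination of indicators of bounded boxes. Every step density lies in $\mathcal F(\mathcal K)$.

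**Lemma 6.** *Suppose that (iii) fails and all $d_\ell=1$. For every $\Lambda\ge1$ there are a step density $\varphi$, a bounded box containing its support, and $\beta\ge0$, with*
$$|M_a(\varphi)|\ge\Lambda(1+\beta)$$
*and the following property. For all $N$ and $\varepsilon>0$ there are step densities $\varphi^\theta$ in the same box, indexed by a random variable $\theta$ with finitely many values, such that*
$$\sum_{b\in\mathcal K}\mathbb E_{\varphi^\theta}|\iota_b|=\beta\quad\text{for all }\theta,\qquad \mathrm{TV}\bigl(\mathbb E_\theta(\varphi^\theta)^{\otimes N},\varphi^{\otimes N}\bigr)\le\varepsilon .$$

**(iv) implies (ii), and (ii) implies (i).** The first implication follows from Lemma 4 and Theorem 2. The second is immediate.

**(iii) implies (iv).** We may take $C>0$. Let $T$ be active, so that $|T|\ge2$, and let $h=h_U+m\in\Gamma$. Since $a$ is balanced, the tuples of Lemma 5 satisfy $M_a(V^{(n)})/n\to-\delta\bar a_T$. Applying (iii) to $U^n$, $V^{(n)}$ and $nm$ gives
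$$\min_{(A,B)\text{ cut of }T}I_h(A;B)\le C'\|h\|_{\mathcal K},\qquad C'=2^{|T|}C/|\bar a_T| . \tag{4}$$

It remains to find one cut that works for every $h$. Suppose that each cut $\sigma$ has some $h_\sigma\in\Gamma$ with
$$I_{h_\sigma}(\sigma)>2^{|T|+1}C'\|h_\sigma\|_{\mathcal K}.$$
Put $R=\max_\sigma I_{h_\sigma}(\sigma)>0$. Choose positive integers $n_\sigma$ with $n_\sigma I_{h_\sigma}(\sigma)\in[R,2R]$, and let $h=\sum_\sigma n_\sigma h_\sigma\in\Gamma$.

Every cut has $I_h(\sigma)\ge R$. There are fewer than $2^{|T|}$ cuts, so $\|h\|_{\mathcal K}<R/C'$. This contradicts (4).

**(i) implies (iii).** Suppose that (iii) fails and that estimators $\widetilde M_N$ are consistent on $\mathcal F(\mathcal K)$. We describe the construction for $d_\ell=1$. In general, append to each $X_\ell$ independent uniform coordinates on $[0,1]$. This changes neither the information densities nor the total variation distances.

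Let $\varphi_0$ be uniform on the box $[0,1]^L$, and let $N_0=1$. At stage $q\ge1$ we choose a weight $w_q$, a sample size $N_q$ and a step density $\varphi_q'$, as follows.

First apply Lemma 6 with $\Lambda=4^qN_{q-1}$ to obtain $\varphi_q$ and $\beta_q$. Translate the associated box and densities so that each side of the box is disjoint from the corresponding sides of all earlier boxes. Put $w_q=1/|M_a(\varphi_q)|$, so that
$$w_q(1+\beta_q)\le4^{-q}/N_{q-1}. \tag{5}$$
Define the step density
$$f_q=\Bigl(1-\sum_{s=1}^qw_s\Bigr)\varphi_0+\sum_{s=1}^{q-1}w_s\varphi_s'+w_q\varphi_q .$$

Next, use consistency to choose $N_q>N_{q-1}$ such that the event
$$E_q=\bigl\{|\widetilde M_{N_q}-M_a(f_q)|\le1/4\bigr\}$$
has probability at least $1-4^{-q}$ under $f_q$.

Finally, take the densities $\varphi_q^\theta$ for $N=N_q$ and $\varepsilon=4^{-q}$. An $N_q$-sample from the mixture can be generated from an $N_q$-sample of its last component by a fixed random map. Such a map does not increase total variation. Averaging over $\theta$, we find a choice $\varphi_q'=\varphi_q^\theta$ for which $E_q$ has probability at least $1-2\cdot4^{-q}$ under
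$$f_q'=f_q+w_q(\varphi_q'-\varphi_q).$$
This completes stage $q$.

Now let
$$f=\Bigl(1-\sum_{s\ge1}w_s\Bigr)\varphi_0+\sum_{s\ge1}w_s\varphi'_s .$$
In all these mixtures, each coordinate identifies the component. On a component of weight $w$, the information density $\iota_b$ of the mixture therefore equals that of the component plus $(\sum_Sb_S)\log(1/w)$.

By (5), $\sum_sw_s(\beta_s+\log(1/w_s))<\infty$. Hence $f\in\mathcal F(\mathcal K)$ and $M_a(f_q')\to M_a(f)$. The same formula gives
$$|M_a(f_q)-M_a(f_q')|\ge w_q\bigl(|M_a(\varphi_q)|-\beta_q\bigr)\ge1-4^{-q}.$$

Also by (5), $\mathrm{TV}(f,f_q')\le\sum_{s>q}w_s\le4^{-q}/N_q$. So $E_q$ has probability at least $1-3\cdot4^{-q}$ under $f$. For large $q$, the event $E_q$ implies $|\widetilde M_{N_q}-M_a(f)|>1/2$. This contradicts consistency at $f$. ∎

### 7.1 Proof of Lemma 4

The function $\Phi(h)=I_h(A;B)-C\|h\|_{\mathcal K}$ is nonpositive on $\Gamma$. It is Lipschitz in the maximum norm, with some constant $\Lambda>0$.

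Let $U$ be a discrete tuple with marginal mass functions $p_S$, let $m\in\mathbb R^L$, and define the random set function
$$\eta(S)=-\log p_S(U_S)+m(S).$$
For $t>0$, divide the event $\{\Phi(\eta)>t\}$ into at most $2^{|\mathcal K|}$ parts, according to which of the numbers $\langle b,\eta\rangle$ are negative.

Let $E$ be a part with probability $\pi>0$, and let $U'$ have the law of $U$ given $E$. Its marginals satisfy $p_S'\le p_S/\pi$. Therefore
$$\mathbb E[\eta(S)\mid E]-h_{U'}(S)-m(S)=D(p_S'\,\|\,p_S)\in[0,\log(1/\pi)].$$
The function $\Phi$ is linear on the convex set given by the chosen signs, and $\Phi(h_{U'}+m)\le0$. Thus
$$t<\mathbb E[\Phi(\eta)\mid E]=\Phi\bigl(\mathbb E[\eta\mid E]\bigr)\le\Lambda\log(1/\pi).$$
Summing over the parts gives
$$\mathbb P(\Phi(\eta)>t)\le2^{|\mathcal K|}e^{-t/\Lambda}. \tag{6}$$

Now let $X$ have density $f\in\mathcal F(\mathcal K)$. Let $U_\ell$ be the dyadic cube of side $2^{-n}$ that contains $X_\ell$ if $X_\ell\in[-n,n)^{d_\ell}$, and a fixed extra symbol otherwise. Take $m_\ell=-nd_\ell\log2$.

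As $n\to\infty$, Lebesgue's theorem gives $\eta(S)\to\eta_f(S):=-\log f_S(X_S)$ almost surely. By Fatou's lemma, (6) holds for $\eta_f$, so the positive part of $\Phi(\eta_f)$ is integrable. The conclusion follows from
$$\log\frac{f_{A\cup B}(X_{A\cup B})}{f_A(X_A)f_B(X_B)}=\Phi(\eta_f)+C\sum_{b\in\mathcal K}|\iota_b| .\qquad∎$$

### 7.2 Proof of Lemma 5

*Choice of rates.* Order $T$ uniformly at random. For $\ell\in T$, let $s_\ell$ be the average conditional entropy of $U_\ell$ given the variables before it. By the chain rule, $s(T)=H(U_T)$.

Let $\emptyset\ne S\subsetneq T$. In every ordering, the conditional entropies of the elements of $S$ sum to at most $H(U_S)$. If $S$ comes last, they sum to $H(U_S\mid U_{T\setminus S})\le H(U_S)-\gamma$. This happens with probability at least $2^{-|T|}$, so $s(S)\le H(U_S)-\delta$.

Put $r_\ell=s_\ell+\delta/|T|$ on $T$ and $r_\ell=0$ elsewhere. Then $r(S)\le H(U_S)$ for $S\subsetneq T$, while $r(T)=H(U_T)+\delta$. Consequently, for $S\subseteq T$,
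$$v(S):=\min_{R\subseteq S}\bigl[H(U_R)+r(S\setminus R)\bigr]=r(S)-\delta\,\mathbf 1\{S=T\}. \tag{7}$$

*Random binning.* For $\ell\in T$, let $g_\ell$ assign to each value of $U_\ell^n$ a uniform label among $\lceil e^{nr_\ell}\rceil$ labels, with all choices independent. For $\ell\notin T$, let $g_\ell$ be constant. Put $V_\ell=g_\ell(U^n_\ell)$.

For every choice of $g$ and all $R\subseteq S\subseteq T$,
$$H(V_S)\le nH(U_R)+\sum_{\ell\in S\setminus R}\log\lceil e^{nr_\ell}\rceil .$$
Hence
$$H(V_S)\le nv(S)+|T|\log2 . \tag{8}$$

For a lower bound, fix a value $u$ of $U^n$ and draw an independent copy of $U^n$. Split according to the set $R\subseteq S$ of coordinates in which the copy equals $u$. The probability, over the copy and $g$, that its labels agree with those of $u$ throughout $S$ is at most
$$\sum_{R\subseteq S}p_R^{\otimes n}(u_R)\,e^{-nr(S\setminus R)},$$
where $p_R$ is the mass function of $U_R$ and $p_\emptyset=1$. By Jensen's inequality,
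$$\mathbb E_gH(V_S)\ge\mathbb E\min_{R\subseteq S}\bigl[-\log p_R^{\otimes n}(U_R^n)+nr(S\setminus R)\bigr]-|T|\log2=nv(S)-o(n).$$
The last step is the law of large numbers in $L^1$.

The gaps in (8) are nonnegative, and their sum over $S\subseteq T$ has mean $o(n)$. Some choice of $g$ therefore makes all of them $o(n)$. Since $H(V_S)=H(V_{S\cap T})$ for every $S$, the lemma follows from (7). ∎

### 7.3 Proof of Lemma 6

Take a discrete tuple $U$, a local image $V$, and $m\in\mathbb R^L$. We choose them at the end of the proof. Relabel so that $U_\ell,V_\ell\in\{0,\dots,J_\ell-1\}$, where $J_\ell$ may be any sufficiently large integer. Put $\lambda_\ell=J_\ell e^{m_\ell}$.

*The coarse density.* Let the $\xi_\ell$ be uniform on $[0,1)$, independent of each other and of $U$. Let $\varphi$ be the density of $(\lambda_\ell(V_\ell+\xi_\ell))_\ell$. It is supported in $\prod_\ell[0,\lambda_\ell J_\ell]$, and
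$$M_a(\varphi)=M_a(V)+\sum_\ell\bar a_{\{\ell\}}\log\lambda_\ell . \tag{9}$$

*The fine densities.* Fix an integer $R$ and tables $\theta_\ell:\{0,\dots,R-1\}\to\{0,\dots,J_\ell-1\}$. Let the $Z_\ell$ be further independent variables, uniform on $\{0,\dots,R-1\}$. Let $\varphi^\theta$ be the density of the vector
$$X_\ell=\lambda_\ell\Bigl(V_\ell+\frac{Z_\ell}R+\frac{Y_\ell+\xi_\ell}{RJ_\ell}\Bigr),\qquad Y_\ell=U_\ell+\theta_\ell(Z_\ell)\bmod J_\ell . \tag{10}$$
It is supported in the same box.

Given $U$, the $X_\ell$ are independent, and $X_\ell$ is uniform on a set of length $e^{m_\ell}$ that depends only on $U_\ell$. These sets are disjoint for different values of $U_\ell$. Therefore
$$-\log\varphi^\theta_S(X_S)=-\log p_S(U_S)+m(S). \tag{11}$$
In particular, $\beta=\sum_{b\in\mathcal K}\mathbb E_{\varphi^\theta}|\iota_b|$ does not depend on $\theta$, $R$ or the $J_\ell$.

*Indistinguishability.* Choose all table entries independently and uniformly, and draw $N$ samples from (10). With probability at least $1-LN^2/R$, the $N$ values of $Z_\ell$ are distinct for every $\ell$. Given such values and all the values of $U$, the digits $Y_\ell$ in the sample are independent and uniform.

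If the $Y_\ell$ in (10) are replaced by independent uniform digits, the resulting density is $\varphi$. The required total variation distance is thus at most $LN^2/R$, and we take $R$ large.

*Choice of $U,V,m$.* If $a$ is unbalanced, take $U$ and $V$ constant and $m=0$. Then $\beta=0$. By (9), $|M_a(\varphi)|$ can be made arbitrarily large through the choice of one $J_\ell$.

If $a$ is balanced, the failure of (iii) gives $U,V,m$ with $|M_a(V)|>\Lambda\|h_U+m\|_{\mathcal K}$. Apply the construction to $U^n,V^n,nm$. By (9), $|M_a(\varphi)|=n|M_a(V)|$. By (11) and the law of large numbers in $L^1$,
$$\beta=n\|h_U+m\|_{\mathcal K}+o(n).$$
So $|M_a(\varphi)|\ge\Lambda(1+\beta)$ for large $n$. ∎

## 8 Proof of Theorem 4 on the explicit families

**Three variables.** Consider five tuples: two variables share a fair bit and the third is constant (three choices); all three share a fair bit; and two independent fair bits together with their sum modulo two. In units of $\log2$, the values of $M$ on them are $p_{12},p_{13},p_{23},c,c'$.

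If these five values are nonnegative, then $M\ge0$ on all discrete tuples. To see this, use the first expression in (1) when $I_3\ge0$ and the second when $I_3\le0$.

Suppose $M$ is estimable. By Corollary 2 we may assume that the five values are nonnegative. If $c'>0$, then $\{1,2,3\}$ is active. By (iv), a multiple of $M$ dominates the information across some cut, say $I(U_1;U_2U_3)$. Evaluating on the five tuples gives $p_{12},p_{13},c>0$.

Conversely, if $c'=0$ and all $p_{ij}\ge0$, then $M$ obeys data processing exactly. In the other case, let $M'=\mathrm{TC}$ if all $p_{ij}>0$, and let $M'=I(X_1;X_2X_3)$ if, say, $p_{23}=0$. The measures $M$ and $M'$ are positive on the same test tuples. For large $C$, both $CM'-M$ and $CM-M'$ thus have nonnegative test values, and so are nonnegative. For a local image $V$ of $U$ this gives
$$0\le M(V)\le CM'(V)\le CM'(U)\le C^2M(U),$$
and Theorem 1 applies.

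**Symmetric measures.** Let $\bar h_j$ be the average entropy of the $j$-element subsets, so that $D_j=2\bar h_j-\bar h_{j-1}-\bar h_{j+1}$. Assume $M=\sum_j\lambda_jD_j\neq0$, and let $s$ be the largest index with $\lambda_s\ne0$. Then every set of size $s+1$ is active, and no larger set is.

Fix a prime $p>L$. Let $U^{[j]}$ consist of the values at $1,\dots,L$ of a uniformly random polynomial of degree less than $j$ over $\mathbb F_p$. Its entropies are $\min(|S|,j)\log p$, so $M(U^{[j]})=\lambda_j\log p$. For $j\le s$, every cut of a set of size $s+1$ has positive information under $U^{[j]}$.

If $M$ is estimable, (iv) therefore forces $\lambda_j\ne0$ for all $j\le s$. These coefficients have one sign by Corollary 2.

Conversely, suppose $\lambda_1,\dots,\lambda_s>0$. The average total correlation of the sets of size $s+1$ is
$$(s+1)\bar h_1-\bar h_{s+1}=\sum_{j=1}^s(s+1-j)D_j .$$
Since each $D_j\ge0$, this is at most a constant times $M$. The information across a cut of an active set is at most the total correlation of any set of size $s+1$ containing it. Hence (iv) holds.

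**Graphs.** The measure $M_G$ is balanced. Suppose $i,j,l$ induce a chain or a fork with middle vertex $j$. Let $U_i=U_j=U_l$ be a fair bit, and let the other variables be constant. Then $M_G(U)=0$. Erasing $U_j$ gives a local image $V$ with $M_G(V)=\log2$. So $M_G$ is not estimable.

Now suppose $G$ has no induced chain or fork. Then $G$ is transitive, and any two children of a vertex are adjacent. Put $T_i=\mathrm{pa}(i)\cup\{i\}$. If $i\ne j$ and $T_i$ meets $T_j$, then $i$ and $j$ are adjacent. If, say, $i\to j$, transitivity gives $T_i\subseteq\mathrm{pa}(j)$. So the sets $T_i$ are distinct, and any two are nested or disjoint.

The maximal sets $T_i$ partition $[L]$. The maximal ones strictly inside $T_j$ partition $\mathrm{pa}(j)$. Each $T_i$ is a block of exactly one of these partitions. Therefore
$$M_G=\sum_iH(X_{T_i})-\sum_jH(X_{\mathrm{pa}(j)})-H(X)$$
is the sum, over these partitions, of the total correlation among the blocks. Each term is the divergence of a joint law from the product of its block marginals. It is nonnegative and cannot increase under local maps, so Theorem 1 applies with $C=1$. ∎

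## 9 Proof of Theorem 5 on undecidability

A set function is *almost entropic* if it is a limit of functions $h_U$. It is *tight* if $h([L])=h([L]\setminus\ell)$ for all $\ell$. We use three known results.

- The almost entropic functions form a closed convex cone [24].
- If $h$ is almost entropic, then so is its tight part $h-m$, where $m_\ell=h([L])-h([L]\setminus\ell)$ [12].
- No algorithm decides whether the rank function of a given finite matroid is almost entropic [23, Theorem 1 and the matroid form stated after it].

Write $I_h(A;B\mid S)=h(A\cup S)+h(B\cup S)-h(S)-h(A\cup B\cup S)$.

**Lemma 7.** *Let $\mathrm{rk}$ be the rank function of a connected matroid on $[L]$ with $\mathrm{rk}([L])\le L-2$. Let $M_a$ be the sum of $I(X_i;X_j\mid X_S)$ over all $i<j$ and $S\subseteq[L]\setminus\{i,j\}$ with $I_{\mathrm{rk}}(i;j\mid S)=0$. Then $M_a$ is estimable if and only if $\mathrm{rk}$ is not almost entropic.*

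A matroid is almost entropic exactly when all its connected components are, by restriction in one direction and independent products in the other. A connected matroid of corank at most one is a single element or a circuit. It is then representable over $\mathbb F_2$, and hence almost entropic.

Lemma 7 applies to every other component. An algorithm for estimability would therefore decide whether a matroid is almost entropic, which is impossible. The second sentence of Theorem 5 follows from Theorem 1. ∎

### 9.1 Proof of Lemma 7

Suppose first that $\mathrm{rk}$ is almost entropic. Choose $i,j$ outside a basis. Then the term with $S=[L]\setminus\{i,j\}$ occurs in $M_a$. It contributes $-1$ to $a_{[L]}$, and no term contributes positively. Thus $[L]$ is active.

If $M_a$ were estimable, (iv) would give a cut of $[L]$ with $I_h(A;B)\le C\langle a,h\rangle$ for all $h=h_U$. By continuity this would hold for $h=\mathrm{rk}$. But $\langle a,\mathrm{rk}\rangle=0$, while connectedness gives $I_{\mathrm{rk}}(A;B)\ge1$. So $M_a$ is not estimable.

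For the converse, we claim that a tight almost entropic $h$ with $\langle a,h\rangle=0$ is a multiple of $\mathrm{rk}$. Each term of $\langle a,h\rangle$ is nonnegative, so each vanishes. Expanding by the chain rule, $I_{\mathrm{rk}}(A;B\mid S)=0$ implies $I_h(A;B\mid S)=0$ for all disjoint $A,B,S$. In particular, $h$ is additive on independent sets.

Let $D$ be a circuit and $\ell\in D$. Then $I_{\mathrm{rk}}(\ell;[L]\setminus D\mid D\setminus\ell)=0$, so
$$h(D)-h(D\setminus\ell)=h([L])-h([L]\setminus\ell)=0 . \tag{12}$$
Each $D\setminus\ell$ is independent, so $h(\{\ell\})$ is constant on $D$. Any two elements of a connected matroid lie in a common circuit. Hence $h(\{\ell\})$ equals one constant $c$ for all $\ell$.

Let $S_0$ be a maximal independent subset of a set $S$. Each $\ell\in S\setminus S_0$ lies in a circuit inside $S_0\cup\{\ell\}$. By (12), submodularity and monotonicity, $h(S)=h(S_0)=c\,\mathrm{rk}(S)$. This proves the claim.

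Now suppose that $\mathrm{rk}$ is not almost entropic. Consider the tight almost entropic functions with total correlation $1$. They satisfy $h(\{\ell\})=I_h(\ell;[L]\setminus\ell)\le1$, so they form a compact set. None is a multiple of $\mathrm{rk}$. By the claim, $\langle a,h\rangle\ge\varepsilon$ on this set for some $\varepsilon>0$.

Passing to the tight part does not change a balanced measure. By scaling, $M_a(U)\ge\varepsilon\,\mathrm{TC}(U)$ for every discrete tuple $U$. Since $a$ is balanced and total correlation dominates the information across every cut, (iv) holds. Thus $M_a$ is estimable. ∎
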